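\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\bU{\mathbf{U}}
\newcommand\bV{\mathbf{V}}
\newcommand\Ft{F^\ast}
\newcommand\ts{\theta^\ast}
\newcommand\hn{\widehat\theta_n}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of asymptotic normality for loss-based posteriors via one extra draw from the P\'olya urn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior for a parameter defined through a loss function can be sampled by minimizing the loss under a Dirichlet process draw, or over $N$ values imputed from a P\'olya urn. Luo, Stephens, Graham and McCoy give a Bernstein--von Mises theorem, with sandwich covariance, for these procedures. We derive the theorem from one observation: dropping the first imputed value and drawing one more leaves the law of the imputed sample unchanged. A Taylor expansion of this identity gives both the variance and the normal limit. No representation of the Dirichlet weights, central limit theorem or empirical process theory is used. The same argument covers both procedures and every rate of growth of $N$ relative to the sample size $n$, for almost every data sequence, and it identifies the correct scale as $(1/n+1/N)^{1/2}$.

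\noindent\textit{Key words:} Bernstein--von Mises theorem; Dirichlet process; Exchangeable pairs; Model misspecification; Predictive resampling
\end{abstract}

\section{Introduction}

Bayesian uncertainty statements derived from a parametric likelihood can be badly calibrated when the likelihood is wrong. One remedy is to define the target as the minimizer of an expected loss. \cite{bissiri} update a prior with the exponentiated loss, which requires a learning rate to be chosen. \cite{lyddon}, building on \cite{rubin} and \cite{newton}, minimize a randomly weighted loss instead, and \cite{fong} generate uncertainty by imputing future observations. \cite{luo} study both the weighting and the imputation under a Dirichlet process (DP) prior. Their main result, Theorem~2, states that the posterior is asymptotically normal with the frequentist sandwich covariance. It is stated on the scale $\sqrt N$, where $N$ is the number of imputed values. A later version of the paper \citep{luorev} corrects the scale to $\sqrt n$, requires $N/n\to\infty$ and moment conditions on the base measure, and records the variance inflation $1+1/c$ when $N/n\to c$.

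The established route to such results goes through the random weights. The DP posterior is split into a prior part and a Bayesian bootstrap part, and the former is shown to be negligible. The bootstrap weights are written as normalized exponential variables, and a Lindeberg condition is verified along almost every data sequence; see \cite{lo87} and, for a concise account, \citet[Section~2.1]{ray}. \cite{lyddon} and \cite{luo} treat loss minimizers by following the weighted likelihood analysis of \cite{newton}. For finite $N$ this route needs a second stage, since the error of sampling from the random distribution must be bounded or, unless $N/n\to\infty$, given a conditional central limit theorem of its own. In the case without a prior, one may instead appeal to the finite population theory of \cite{lo88}, or to the general theory of exchangeable weights of \cite{pw}. \cite{le} gives recent finite-horizon results for quantiles.

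We avoid the weights altogether and work with the predictive rule of the urn. The paper contributes the following.
\begin{itemize}[nosep]
\item A single calculation (Lemma~\ref{lem:urn}) replaces the prior decomposition, the exponential representation and both central limit theorems. It also supplies the uniform law of large numbers needed for the loss and its Hessian.
\item The resulting theorem covers both algorithms and all rates of $N$ at once. It contains Theorem~2 of \cite{luorev}, with almost sure convergence in place of convergence in probability, and two moments of the score in place of more than two.
\item It gives the $\sqrt N$ limit of \cite{luo} when $N/n\to0$, with no condition on the base measure, and shows that this limit is false in every other regime.
\end{itemize}

The technique is the method of exchangeable pairs of \cite{stein}. As in \cite{rollin}, we use only the equality of the two marginal laws, and as in \cite{tikhomirov}, we solve a differential equation for the characteristic function. The closest precedents are \cite{dobler}, \cite{grr} and \cite{ganross}, who resample one draw of a P\'olya urn to obtain beta, Dirichlet and DP approximations. Here the same kind of pair is used for normal approximation, as the initial mass of the urn grows with the data. \cite{rosa} proves Bernstein--von Mises theorems by a different form of Stein's method, based on integration by parts against the posterior density. Our passage from the score to the minimizer is the classical Taylor argument, which \cite{newton} and \cite{luo} also use.

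Section~\ref{sec:post} recalls the two algorithms, Section~\ref{sec:asy} states the results, and Section~\ref{sec:dis} concludes. The assumptions and complete proofs follow in the Supplementary Material.

\section{Loss-based posteriors via the Dirichlet process}
\label{sec:post}

\subsection{The target parameter}

Let $z_1,z_2,\ldots$ be independent draws from a distribution $\Ft$ on a Polish space $\mathcal Z$. We write $Qf=\int f\,dQ$ and, for a function $g(z,\theta)$, $Qg(\theta)=\int g(z,\theta)\,dQ(z)$. Given a loss $\ell(z,\theta)$ with $\theta\in\Theta\subset\R^p$, the target $\ts$ is the minimizer of $\Ft\ell(\theta)$, and $\hn$ is a minimizer of $\sum_{i=1}^n\ell(z_i,\theta)$. Let $\bU$ and $\dot\bU$ be the gradient and Hessian of $\ell$ in $\theta$, and put
\[
\mathcal I=\Ft(\bU\bU^\top)(\ts),\qquad \mathcal J=-\Ft\dot\bU(\ts),\qquad \bV=\mathcal J^{-1}\mathcal I\mathcal J^{-\top}.
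\]

\subsection{Prior-to-posterior and predictive-to-posterior updating}

Fix $\alpha\ge0$ and a probability measure $G_0$. The prior $DP(\alpha,G_0)$ leads to the posterior $DP(\alpha+n,G_n)$, where
\[
G_n=\frac{\alpha G_0+\sum_{i=1}^n\delta_{z_i}}{\alpha+n};
\]
the case $\alpha=0$ is the Bayesian bootstrap. The associated P\'olya urn generates
\begin{equation}\label{urn}
z^s_{j+1}\mid z^s_1,\ldots,z^s_j\ \sim\ \frac{(\alpha+n)G_n+\sum_{k=1}^j\delta_{z^s_k}}{\alpha+n+j},\qquad j=0,1,\ldots.
\end{equation}
Both algorithms of \cite{luo} return a minimizer $\theta^s$ of $F\ell(\theta)$ for a random distribution $F$. The predictive algorithm takes $F=N^{-1}\sum_{j=1}^N\delta_{z_j^s}$. The prior-to-posterior algorithm draws $F\sim DP(\alpha+n,G_n)$ by stick-breaking \citep{sethuraman}, and we index it by $N=\infty$. The minimizers $\hn$ and $\theta^s$ need not be unique, and any measurable choice is allowed.

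We use one standard fact, which links the two algorithms \citep{bm}: the sequence \eqref{urn} has the law of a sequence sampled independently from a single $DP(\alpha+n,G_n)$ draw. In particular it is exchangeable with marginal law $G_n$. Hence, writing $\E_n$ for expectation given $z_{1:n}$, we have $\E_nFf=G_nf$ for all $N\le\infty$ and all $G_n$-integrable $f$.

\subsection{Normal approximation via one extra draw}

Define
\[
v=\frac1{\alpha+n}+\frac1N,\qquad W(f)=\frac{Ff-G_nf}{\sqrt v},
\]
with $1/\infty=0$. The samples $(z_1^s,\ldots,z_N^s)$ and $(z_2^s,\ldots,z_{N+1}^s)$ have the same law. Equating the second moments of $W(f)$ under the two samples gives part (a) below, and equating the characteristic functions gives part (b).

\begin{lemma}\label{lem:urn}
Fix $z_{1:n}$ and $1\le N\le\infty$. Let $f:\mathcal Z\to\R$ have finite variance $\sigma^2$ under $G_n$.
\begin{enumerate}[label=(\alph*),nosep]
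\item $\E_nW(f)^2\le\sigma^2$.
\item If $|f-G_nf|\le c$, then $\bigl|\E_ne^{iW(f)}-e^{-\sigma^2/2}\bigr|\le2(c^2+c^3)\sqrt v$.
\end{enumerate}
\end{lemma}

Both bounds depend on $n$ and $N$ only through $v$ and $G_n$. This is why the relative size of $n$ and $N$ plays no part in the argument.

\section{Asymptotic results}
\label{sec:asy}

Assumptions~\ref{a1}--\ref{a3} in the Supplementary Material concern identifiability, local smoothness and integrability under $\Ft$. They follow from the hypotheses of either version of the paper of Luo et al. Assumption~\ref{a4} asks for the same integrability under $G_0$, and is Assumption~7 of \cite{luorev}.

\begin{theorem}\label{thm}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $\mathbf Z\sim Normal_p(\mathbf 0,\bV)$. For almost every data sequence, as $n,N\to\infty$ at arbitrary rates, with $N=\infty$ allowed,
\[
\pi\bigl(v^{-1/2}(\theta^s-\hn)\in A\mid z_{1:n}\bigr)\longrightarrow P(\mathbf Z\in A)
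\]
for every Borel set $A\subseteq\R^p$ with $P(\mathbf Z\in\partial A)=0$. Moreover, $\pi(\norm{\theta^s-\ts}>\delta\mid z_{1:n})\to0$ for every $\delta>0$. If $N/n\to0$, Assumption~\ref{a4} is not needed.
\end{theorem}

If $N/n\to c\in(0,\infty]$, then $nv\to1+1/c$, so $\sqrt n(\theta^s-\hn)$ has limit $Normal_p(\mathbf 0,(1+1/c)\bV)$. This gives Theorem~2 of \cite{luorev} for both algorithms, together with the remark that follows it. If $N/n\to0$, then $Nv=1+N/(\alpha+n)\to1$, so $\sqrt N(\theta^s-\hn)$ has the limit $Normal_p(\mathbf 0,\bV)$ asserted in Theorem~2 of \cite{luo}.

The latter statement is printed with no restriction on $N/n$ or on $A$, but both restrictions are necessary. If $N/n\not\to0$, then $Nv$ has a subsequential limit in $(1,\infty]$, and Theorem~\ref{thm} excludes the asserted limit whenever $\bV\ne0$. As for $A$, take Bernoulli$(1/2)$ data, $\alpha=0$, $\Theta=[0,1]$ and $\ell(z,\theta)=(z-\theta)^2$. Then $\sqrt N(\theta^s-\hn)$ is always algebraic, so the transcendental numbers in $\Theta$ have posterior probability zero but positive normal probability.

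The condition on the base measure can be relaxed further, although this is not needed for either statement above. Let $M$ be the envelope in Assumption~\ref{a3}.

\begin{corollary}\label{cor}
In Theorem~\ref{thm}, Assumption~\ref{a4} may be replaced by $G_0\log(1+M)<\infty$. It may be omitted whenever $N/n$ is bounded.
\end{corollary}

\section{Discussion}
\label{sec:dis}

Posterior uncertainty about $\Ft$ and the Monte Carlo error of imputation are usually analysed separately. The shift of the urn sample treats them together, and their combined variance factor $v$ emerges from the conditional mean of one increment. Apart from the basic description of the urn, the proof of Theorem~\ref{thm} needs only the scalar strong law of large numbers and elementary facts about weak convergence.

The theorem is about smooth losses, as are the statements it proves. Lemma~\ref{lem:urn} does not involve the loss, so it may also be useful for non-smooth losses and for the two-stage causal estimators of \cite{luo}. We have not treated those cases here.

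\begin{thebibliography}{99}
\small
\bibitem[Bissiri et al.(2016)]{bissiri} Bissiri, P. G., C. C. Holmes, and S. G. Walker (2016). A general framework for updating belief distributions. \textit{J. R. Stat. Soc. B} 78, 1103--1130.

\bibitem[Blackwell and MacQueen(1973)]{bm} Blackwell, D. and J. B. MacQueen (1973). Ferguson distributions via P\'olya urn schemes. \textit{Ann. Statist.} 1, 353--355.

\bibitem[D\"obler(2015)]{dobler} D\"obler, C. (2015). Stein's method of exchangeable pairs for the Beta distribution and generalizations. \textit{Electron. J. Probab.} 20. arXiv:1411.4477.

\bibitem[Feigin and Tweedie(1989)]{ft} Feigin, P. D. and R. L. Tweedie (1989). Linear functionals and Markov chains associated with Dirichlet processes. \textit{Math. Proc. Cambridge Philos. Soc.} 105, 579--585.

\bibitem[Fong et al.(2023)]{fong} Fong, E., C. Holmes, and S. G. Walker (2023). Martingale posterior distributions. \textit{J. R. Stat. Soc. B} 85, 1357--1391.

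\bibitem[Gan et al.(2017)]{grr} Gan, H. L., A. R\"ollin, and N. Ross (2017). Dirichlet approximation of equilibrium distributions in Cannings models with mutation. \textit{Adv. Appl. Probab.} 49. arXiv:1602.07010.

\bibitem[Gan and Ross(2021)]{ganross} Gan, H. L. and N. Ross (2021). Stein's method for the Poisson--Dirichlet distribution and the Ewens sampling formula, with applications to Wright--Fisher models. \textit{Ann. Appl. Probab.} 31. arXiv:1910.04976.

\bibitem[Le(2026)]{le} Le, N. A. (2026). Finite-horizon quantile martingale posteriors: raw-urn laws and matrix-gain regression. arXiv:2607.19839.

\bibitem[Lo(1987)]{lo87} Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. \textit{Ann. Statist.} 15, 360--375.

\bibitem[Lo(1988)]{lo88} Lo, A. Y. (1988). A Bayesian bootstrap for a finite population. \textit{Ann. Statist.} 16, 1684--1695.

\bibitem[Luo et al.(2021)]{luo} Luo, Y., D. A. Stephens, D. J. Graham, and E. J. McCoy (2021). Non-parametric Bayesian inference via loss functions under model misspecification. arXiv:2103.04086.

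\bibitem[Luo et al.(revised)]{luorev} Luo, Y., D. A. Stephens, D. J. Graham, and E. J. McCoy (revised). Nonparametric Bayesian inference for loss-defined parameters, with application to treatment effects. Later version of arXiv:2103.04086.

\bibitem[Lyddon et al.(2019)]{lyddon} Lyddon, S. P., C. C. Holmes, and S. G. Walker (2019). General Bayesian updating and the loss-likelihood bootstrap. \textit{Biometrika} 106, 465--478.

\bibitem[Mourier(1953)]{mourier} Mourier, E. (1953). \'El\'ements al\'eatoires dans un espace de Banach. \textit{Ann. Inst. H. Poincar\'e} 13, 161--244.

\bibitem[Newton(1991)]{newton} Newton, M. A. (1991). \textit{The Weighted Likelihood Bootstrap and an Algorithm for Prepivoting}. Ph.D. thesis, University of Washington.

\bibitem[Pr{\ae}stgaard and Wellner(1993)]{pw} Pr{\ae}stgaard, J. and J. A. Wellner (1993). Exchangeably weighted bootstraps of the general empirical process. \textit{Ann. Probab.} 21, 2053--2086.

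\bibitem[Ray and van der Vaart(2021)]{ray} Ray, K. and A. van der Vaart (2021). On the Bernstein--von Mises theorem for the Dirichlet process. \textit{Electron. J. Stat.} 15. arXiv:2008.01130.

\bibitem[R\"ollin(2008)]{rollin} R\"ollin, A. (2008). A note on the exchangeability condition in Stein's method. \textit{Statist. Probab. Lett.} 78, 1800--1806.

\bibitem[Rosa(2026)]{rosa} Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.

\bibitem[Rubin(1981)]{rubin} Rubin, D. B. (1981). The Bayesian bootstrap. \textit{Ann. Statist.} 9, 130--134.

\bibitem[Sethuraman(1994)]{sethuraman} Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \textit{Statist. Sinica} 4, 639--650.

\bibitem[Stein(1986)]{stein} Stein, C. (1986). \textit{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

\bibitem[Tikhomirov(1980)]{tikhomirov} Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \textit{Theory Probab. Appl.} 25, 790--809.
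\end{thebibliography}

\clearpage
\appendix

\begin{center}
{\Large\bf Supplementary material}
\end{center}

\section{Asymptotics}

\subsection{Assumptions}

\begin{assumption}\label{a1}
$\Theta$ is compact, $\ell(z,\theta)$ is measurable in $z$ and continuous in $\theta$, and $\ts$ is the only minimizer of $\Ft\ell$ on $\Theta$.
\end{assumption}

\begin{assumption}\label{a2}
There is a closed ball $B\subseteq\Theta$ of positive radius, centred at $\ts$, on which $\ell(z,\cdot)$ is twice continuously differentiable for every $z$.
\end{assumption}

\begin{assumption}\label{a3}
$\Ft M<\infty$ and $\mathcal J$ is non-singular, where
\[
M(z)=\sup_{\theta\in\Theta}|\ell(z,\theta)|+\sup_{\theta\in B}\norm{\bU(z,\theta)}^2+\sup_{\theta\in B}\norm{\dot\bU(z,\theta)}.
\]
\end{assumption}

\begin{assumption}\label{a4}
Either $\alpha=0$ or $G_0M<\infty$.
\end{assumption}

These are immediate from Assumptions~1--7 of \cite{luorev}. In \cite{luo}, $\ts$ is defined as the minimizer of $\Ft\ell$ and is assumed identifiable. Their Assumptions~1 and 2 give compactness, measurability and continuity, and their Assumptions~4--6 give the ball, the derivative bounds and the non-singularity. Since they take $\Theta$ convex,
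\[
\sup_\Theta|\ell(z,\cdot)|\le|\ell(z,\ts)|+\operatorname{diam}(\Theta)\sup_\Theta\norm{\bU(z,\cdot)},
\]
which is integrable by their Assumptions~1 and 4. Thus their hypotheses imply Assumptions~\ref{a1}--\ref{a3}. The proof below uses only that $\hn$ is a strongly consistent root of $\sum_i\bU(z_i,\theta)=\mathbf 0$, so any such root may serve as the centre.

\subsection{Proof of Lemma 1}

\begin{proof}
Subtract a constant so that $G_nf=0$, and first let $N<\infty$. Put
\[
Y=W(f),\qquad \Delta=f(z^s_{N+1})-f(z^s_1),\qquad \epsilon=\frac1{N\sqrt v}\le\sqrt v .
\]
Then $Y+\epsilon\Delta$ is the statistic $Y$ computed from $z_2^s,\ldots,z_{N+1}^s$, so by exchangeability
\begin{equation}\label{shift}
Y+\epsilon\Delta\overset{d}{=}Y.
\end{equation}
Condition on $F$, that is, on the unordered sample. By exchangeability $z_1^s$ has law $F$. By \eqref{urn}, $z^s_{N+1}$ is independent of $z_1^s$ and has law $(1-\lambda)G_n+\lambda F$, where $\lambda=N/(\alpha+n+N)$. As $1-\lambda=1/(Nv)$, we obtain
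\begin{equation}\label{mom}
\E_n(\Delta\mid F)=-(1-\lambda)Ff=-\epsilon Y,\qquad \tfrac12\E_n(\Delta^2\mid F)=\sigma^2+\rho,
\end{equation}
where $\rho=\frac{1+\lambda}{2}\{F(f^2)-\sigma^2\}-\lambda(Ff)^2$.

(a) Second moments in \eqref{shift} give $2\epsilon\E_n(Y\Delta)+\epsilon^2\E_n\Delta^2=0$. By \eqref{mom} this says $\E_nY^2=\sigma^2+\E_n\rho$. Finally $\E_n\rho\le0$, because $\E_nF(f^2)=\sigma^2$.

(b) Applying (a) to $f^2$ and to $f$,
\[
\E_n|\rho|\le\E_n|F(f^2)-\sigma^2|+c\,\E_n|Ff|\le2c^2\sqrt v.
\]
Let $\varphi(t)=\E_ne^{itY}$ and $0<t\le1$. From \eqref{shift}, \eqref{mom} and the bound $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$,
\[
0=\E_n\bigl\{e^{itY}(e^{it\epsilon\Delta}-1)\bigr\}
=-t\epsilon^2\bigl\{\varphi'(t)+t\sigma^2\varphi(t)+t\,\E_n(\rho e^{itY})\bigr\}+r,
\]
with $|r|\le(2ct\epsilon)^3/6$. Hence $|\varphi'(t)+t\sigma^2\varphi(t)|\le2(c^2+c^3)\sqrt v$, and (b) follows from
\[
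\varphi(1)-e^{-\sigma^2/2}=\int_0^1e^{-\sigma^2(1-t^2)/2}\{\varphi'(t)+t\sigma^2\varphi(t)\}\,dt.
\]

For $N=\infty$, realize the urn as an independent sample from the DP draw $F$. Then $N^{-1}\sum_{j\le N}f(z_j^s)\to Ff$ almost surely. Part (a) passes to the limit by Fatou's lemma, and part (b) by bounded convergence.
\end{proof}

\subsection{A uniform law of large numbers}

We combine Lemma~\ref{lem:urn}(a) with approximation by simple functions, as in the usual proof of the strong law of \cite{mourier}.

\begin{lemma}\label{lem:lln}
Let $K\subset\R^p$ be compact and let $\norm{\cdot}_K$ be the supremum norm on $C(K)$. Let $g(z,\theta)$ be measurable in $z$ and continuous in $\theta\in K$, with $(\Ft+\alpha G_0)\norm{g}_K<\infty$. For almost every data sequence, as $n,N\to\infty$,
\[
\norm{G_ng-\Ft g}_K\le\E_n\norm{Fg-\Ft g}_K\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
The inequality is Jensen's. Since $C(K)$ is separable, for each integer $m\ge1$ there is a measurable $h:\mathcal Z\to C(K)$ that takes finitely many values and satisfies $\Ft\norm{g-h}_K<1/m$. Then
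\begin{align*}
\E_n\norm{Fg-\Ft g}_K\le{}&(G_n+\Ft)\norm{g-h}_K+\norm{G_nh-\Ft h}_K\\
&+\E_n\norm{Fh-G_nh}_K .
\end{align*}
By the scalar strong law, almost surely the first term has limit below $2/m$ and the second tends to zero. The third is $O(\sqrt v)$, by Lemma~\ref{lem:urn}(a) applied to the indicators of the level sets of $h$. Now let $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Write $u=\bU(\cdot,\ts)$ and $f_b=u\,\mathbf 1\{\norm u\le b\}$ for $b=1,2,\ldots$. Fix a data sequence for which the conclusion of Lemma~\ref{lem:lln} holds for each of the following countably many functions:
\begin{itemize}[nosep]
\item $\ell$ on $\Theta$, both with the given $\alpha$ and with $\alpha=0$;
\item $\norm{\bU-f_b}^2$ and the entries of $\dot\bU$, $f_b$ and $f_bf_b^\top$, on $B$.
\end{itemize}
All probabilities below are conditional on the data. In particular,
\begin{equation}\label{ulln}
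\sup_\Theta|F\ell-\Ft\ell|\xrightarrow{p}0,\qquad \sup_B\norm{F\dot\bU-\Ft\dot\bU}\xrightarrow{p}0 .
\end{equation}

\textit{Step 1: consistency.} Since $\theta^s$ minimizes $F\ell$,
\[
0\le\Ft\ell(\theta^s)-\Ft\ell(\ts)\le2\sup_\Theta|F\ell-\Ft\ell|.
\]
The function $\Ft\ell$ is continuous on a compact set and has a unique minimizer, so $\theta^s\xrightarrow{p}\ts$. The same argument with the empirical distribution, which is $G_n$ for $\alpha=0$, gives $\hn\to\ts$.

\textit{Step 2: the score.} For large $n$, $\hn$ is interior to $B$. Put $u_n=\bU(\cdot,\hn)$, and apply $W$ coordinatewise. By Lemma~\ref{lem:urn}(a),
\[
\E_n\norm{W(u_n)-W(f_b)}^2\le G_n\norm{u_n-f_b}^2\longrightarrow\Ft\norm{u-f_b}^2 .
\]
The limit holds because $\hn\to\ts$ and $G_n\norm{\bU-f_b}^2$ converges uniformly on $B$ to a continuous function. The covariance of $f_b$ under $G_n$ tends to its covariance $\Sigma_b$ under $\Ft$. Therefore Lemma~\ref{lem:urn}(b), applied to $t^\top f_b$, gives for every $t\in\R^p$
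\[
\limsup_{n,N\to\infty}\bigl|\E_ne^{it^\top W(u_n)}-e^{-t^\top\Sigma_bt/2}\bigr|\le\norm t\,\bigl(\Ft\norm{u-f_b}^2\bigr)^{1/2}.
\]
As $b\to\infty$ the right side tends to zero. Also $\Sigma_b\to\mathcal I$, since $\Ft u=\mathbf 0$ at the interior minimizer $\ts$. By L\'evy's continuity theorem, $W(u_n)\xrightarrow{d}Normal_p(\mathbf 0,\mathcal I)$. Finally $\sum_{i\le n}u_n(z_i)=\mathbf 0$, so $G_nu_n=\alpha G_0u_n/(\alpha+n)=O(v)$. Hence
\begin{equation}\label{score}
v^{-1/2}Fu_n\xrightarrow{d}Normal_p(\mathbf 0,\mathcal I).
\end{equation}

\textit{Step 3: the minimizer.} Since $FM<\infty$ almost surely, $F\ell$ may be differentiated twice under the integral in $B$. With probability tending to one, $\theta^s$ is interior to $B$, and then
\[
\mathbf 0=F\bU(\theta^s)=Fu_n-H(\theta^s-\hn),\qquad H=-\int_0^1F\dot\bU\bigl(\hn+\tau(\theta^s-\hn)\bigr)\,d\tau .
\]
By \eqref{ulln}, Step~1 and the continuity of $\Ft\dot\bU$, we have $H\xrightarrow{p}\mathcal J$. Slutsky's theorem and \eqref{score} now give $v^{-1/2}(\theta^s-\hn)\xrightarrow{d}Normal_p(\mathbf 0,\bV)$. This is the stated convergence on continuity sets.

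\textit{The case $N/n\to0$ without Assumption~\ref{a4}.} The measure $G_0$ enters \eqref{urn} only when a fresh value is drawn from it, which has probability at most $\alpha/n$ at each step. Replacing $G_0$ by $\Ft$ therefore changes the law of $z^s_{1:N}$ by at most $\alpha N/n\to0$ in total variation. After this replacement Assumption~\ref{a4} holds.
\end{proof}

\subsection{Proof of Corollary 1}

\begin{proof}
We may assume $\alpha>0$. Attach the label $0$ to the data and the label $1$ to draws from $G_0$, so that the urn lives on $\mathcal Z\times\{0,1\}$, and let $S=\mathcal Z\times\{1\}$. The loss $\ell\,\mathbf 1_{S^c}$ satisfies Assumptions~\ref{a1}--\ref{a4} with the same $\ts$, $\hn$, $\mathcal I$ and $\mathcal J$, so \eqref{ulln} and \eqref{score} hold for it. Returning to $\ell$ changes $F\ell$ on $\Theta$, and $F\bU$ and $F\dot\bU$ on $B$, by at most
\[
R=F\{(1+M)\mathbf 1_S\}.
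\]
It suffices to show that $R$ is almost surely finite and $R=O_p(1/n)$. Indeed $1/n=o(\sqrt v)$, so \eqref{ulln} and \eqref{score} then hold for $\ell$, and Steps~1 and 3 apply unchanged.

The urn visits $S$ infinitely often, since fresh draws from $G_0$ occur independently with the non-summable probabilities $\alpha/(\alpha+n+j)$. Let $y_1,y_2,\ldots$ be its successive values in $S$. By \eqref{urn}, given $y_{1:k}$ the value $y_{k+1}$ has law $(\alpha G_0+\sum_{i\le k}\delta_{y_i})/(\alpha+k)$. Thus $(y_k)$ is distributed as an independent sample from $Q\sim DP(\alpha,G_0)$, whatever $n$ is. Put $m_0=0$ and $m_k=k^{-1}\sum_{i\le k}\{1+M(y_i)\}$. For finite $N$,
\[
R=F(S)\,m_{NF(S)},
\]
and for all $N\le\infty$ we have $\E_nF(S)=\alpha/(\alpha+n)$, so that $F(S)=O_p(1/n)$.

If $N/n$ is bounded, then $NF(S)$ is tight. Hence so is $m_{NF(S)}$, and $R=O_p(1/n)$.

If $G_0\log(1+M)<\infty$, we use the criterion of \cite{ft}: for measurable $g\ge0$, $Qg<\infty$ almost surely if and only if $G_0\log(1+g)<\infty$. It follows that $m_k\to1+QM<\infty$ almost surely, so $\sup_km_k$ is a finite random variable whose law does not depend on $n$. The bound $R\le F(S)\sup_km_k$ holds for finite $N$ and, by the strong law, passes to the limit $N=\infty$. Again $R$ is finite and $O_p(1/n)$.
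\end{proof}

\end{document}
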